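# Efficient Identification of Sparse Dynamic Networks From a Trajectory of Nearly Minimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract** Finding the links that enter a node of a dynamic network is a block sparse recovery problem whose matrix consists of correlated Toeplitz blocks. For $M$ nodes, in-degree at most $k$, and links with $d$ taps, $kd$ time steps are necessary in general. We prove that $(1+\varepsilon)kd+Ck\log(eM/k)$ steps of one trajectory suffice for a randomized polynomial-time algorithm to recover all links exactly, with probability at least $1-1/M$. The network must be stable, stationary, driven by measured white Gaussian inputs, and observed without noise. Its spectral density must have known upper and lower bounds with ratio $\kappa$. The constant $C$ and the running time, counted in exact real arithmetic, depend on $\kappa$ and $\varepsilon$. No coherence condition or minimum link strength is needed. In contrast, mixed $\ell_2/\ell_1$ minimization can require order $kd\sqrt{\log M}$ steps even for white regressors.

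**Key words** Block sparse, compressed sensing, topology identification, Toeplitz matrix, phase diagram

## 1 Introduction

Interconnected systems in biology and engineering are often modeled by

$$z(t)=\sum_{l=1}^{d}X_l\,z(t-l)+u(t),\qquad z(t),u(t)\in\mathbb R^M. \tag{1}$$

Suppose that the outputs $z$ are recorded for $1-d\le t\le n$ and the inputs $u$ for $1\le t\le n$. Fix a node $i$, and put $y(t)=z_i(t)-u_i(t)$ and $x_j(l)=(X_l)_{ij}$. Then

$$y(t)=\sum_{j=1}^M\sum_{l=1}^d x_j(l)z_j(t-l),\qquad\text{that is,}\qquad y=\Phi x. \tag{2}$$

The matrix $\Phi=[\Phi[1],\dots,\Phi[M]]$ has $n\times d$ Toeplitz blocks. If at most $k$ links enter node $i$, then $x$ is $k$ block sparse. This formulation is due to Sanandaji, Vincent and Wakin [1], who studied it through block coherence. Huang and Zhou [2] introduced mBlock-StOMP, analyzed it for independent spherical columns, and left network identification as future work. We ask how short the trajectory can be if the computation has to be efficient.

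Earlier guarantees fall into two classes. The first concerns matrices with independent Gaussian entries. There, message passing with James–Stein shrinkage approaches $n=kd$ as the blocks grow [3]. The second concerns dependent data. Restricted eigenvalue bounds for Gaussian autoregressions [4] and restricted isometry bounds for random convolutions [5] multiply the number $kd$ of unknowns by logarithmic factors. The group lasso analysis of [6] imposes an additional condition on correlations between nodes. For arbitrary links and growing $M$, we know of no earlier efficient guarantee of order $kd$, even when $z$ is white.

The contributions of this paper are the following.

1) Under Assumption 1 below, (2) is solved exactly in polynomial time from $(1+\varepsilon)kd+Ck\log(eM/k)$ equations. The leading constant is optimal.

2) Nearly square block Toeplitz matrices of Gaussian processes with bounded spectral condition number are shown to be invertible in a logarithmic sense, with failure probability exponentially small in the number of rows.

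3) Convex relaxation is shown to miss the limit $kd$ by an unbounded factor on an explicit example.

Section 2 describes the algorithm, and Section 3 states the theorems. Section 4 discusses the phase diagram and convex relaxation. Section 5 concludes, and the proofs are in the Appendix.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius product and norm. The block support of $x$ is $T$. For a set $A$ of blocks, $P_A$ is the coordinate projection and $\Phi_A$ is the column submatrix. A filter $h=(h_j(l))$ acts on $z$ as in (2), with output $h*z$ and frequency response $\hat h(\omega)=\sum_l h(l)e^{-il\omega}\in\mathbb C^M$. The symbol $\int$ without a differential means the average over $\omega\in[0,2\pi]$. We write $\mathcal T_p(f)$ for the $p\times p$ Toeplitz matrix with symbol $f$. Throughout, $M\ge2$, $1\le k\le M$, and $\mathcal H=k\log(eM/k)$.

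## 2 A Whitened Algorithm of Block Pursuit

### 2.1 Review of mBlock-StOMP

A stage of mBlock-StOMP correlates the residual with every block, thresholds the scores, prunes the candidates by a least-squares fit, and projects out the survivors. Three obstacles arise when this scheme is applied to (2) with $n$ close to $kd$.

First, the residual may occupy a frequency band of width about $1/d$. Such a band holds only about $n/d$ effective samples, so long blocks no longer make the scores concentrate. Second, correlation between nodes can make false blocks score higher than true ones. Exposing them may require a candidate set with more than $n$ columns, on which least squares is underdetermined. Third, the selected blocks depend on the data and may be badly conditioned at some frequencies.

### 2.2 Whitened Block Pursuit

For the first obstacle, note that delayed copies of the residual are generated by filters with the same block support. We orthonormalize about $d$ such copies. Using shifts as extra snapshots recalls spatial smoothing [7], and orthonormalizing residuals is the idea of rank-aware pursuit [8].

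For the second obstacle, we estimate only the energies of the blocks, by correlating two computations made on different parts of the record. The idea of estimating quadratic functionals by products of independent sample covariances is taken from Kong and Valiant [9]. The third obstacle is handled by Theorem 2 and by clipping singular values.

Given $k,d,\kappa$ and $0<\varepsilon\le1$, the algorithm uses constants $S,b,\ell,d_0,C_1$, fixed in Appendix A in terms of $\kappa$ and $\varepsilon$. If $d<d_0$, pad $x$ with zero taps so that $d=d_0$. Set

$$K=\lfloor(1+\varepsilon)k\rfloor,\quad m=\lceil\varepsilon d\rceil,\quad D=d+m-1,\quad L=2D,\quad B=S^2+3S+1,$$

$$r=\lceil \varepsilon kd/B+C_1(d+\mathcal H)\rceil,\qquad n_0=\lceil(1+\varepsilon)KD\rceil+r .$$

Divide the record into segment $0$, of length $n_0$, followed by segments $1,\dots,B$, of length $r$. Each segment is preceded by a gap of $L+\ell d$ steps. Let $\Phi^{(a)}$ be the matrix of (2) on segment $a$, built with $D$ taps for $a=0$ and with $L$ taps for $a\ge1$.

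The operation $\operatorname{clip}(Z;\lambda)$ replaces each singular value $\sigma$ of $Z$ by $\min(\sigma,\lambda)$. Put $\lambda_s=2b(1+b^2)^{s-1}$. Table I defines a subroutine, and Table II defines whitened block pursuit (WBP).

**TABLE I. ONE REPLICA**

> **Input:** sets $J_1\subseteq J_2\subseteq\cdots$, and matrices $Y^{(a)}\in\mathbb R^{r\times D}$.
>
> **Procedure:** Start with $W_0=0$. For $s=1,2,\dots$, take the next segment $a\ge2$ not yet used in the current stage, and compute
> $$G_s=r^{-1}\Phi^{(a)T}\operatorname{clip}\big(Y^{(a)}-\Phi^{(a)}W_{s-1};\lambda_s\sqrt r\big),\qquad W_s=W_{s-1}+\kappa^{-1}P_{J_s}G_s .$$
> Computing $G_s$ requires only $J_1,\dots,J_{s-1}$.

**TABLE II. WBP ALGORITHM**

> Make up to $\lceil3\log_2M\rceil$ runs. Each starts from $I=\varnothing$ and repeats the following stage.
>
> **Step 1: Stopping.** If $y$ on segment $0$ lies in the range of $\Phi^{(0)}_I$, output its coefficients. Otherwise, if $|I|=K$, abandon the run.
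>
> **Step 2: Projection.** Let $Y\in\mathbb R^{n_0\times m}$ have entries $y(t-p)$, $0\le p<m$, on segment $0$. Let $E=Y-\Phi_I^{(0)}\Phi_I^{(0)\dagger}Y$. Draw $\zeta\sim N(0,\mathrm{Id}_m)$, and set
> $$g=(E^TE/n_0)^{-1/2}\zeta/\|\zeta\|,\qquad \beta=\Phi_I^{(0)\dagger}Yg,\qquad v=g*y-\beta*z .$$
>
> **Step 3: Whitening.** Let $Z^{(a)}$ have entries $v(t-p)$, $0\le p<D$, on segment $a\ge1$. Set $R=(Z^{(1)T}Z^{(1)}/r)^{-1/2}$ and $Y^{(a)}=Z^{(a)}R$.
>
> **Step 4: Matched Filtering and Thresholding.** Put $J_0=\varnothing$. For $s=1,\dots,S$, compute two replicas $G_s,G_s'$ from scratch, one after the other. Form $J_s$ by adding to $J_{s-1}$ the $K$ other blocks with the largest $\langle G_s[j],G_s'[j]\rangle$, or all other blocks if fewer remain.
>
> **Step 5: Pruning and Support Set Update.** Compute two new replicas $W_S,W_S'$, and put $e_j=\langle W_S[j],W_S'[j]\rangle$. Draw one $j\notin I$ with probability proportional to $\max(e_j,0)$, and add it to $I$.

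If a step is undefined, an arbitrary new block is added. All stages reuse the same segments.

## 3 Theoretical Analysis of WBP

**Assumption 1:** The process $z$ is centered, stationary and Gaussian. Its spectral density satisfies $\mathrm{Id}\preceq\Gamma(\omega)\preceq\kappa\,\mathrm{Id}$, and $\Gamma^{-1}$ is a trigonometric polynomial of degree at most $d$.

The lower bound $\mathrm{Id}$ fixes the units. The last condition is automatic for a stable network (1) with i.i.d. nondegenerate Gaussian inputs, because $\Gamma^{-1}=(\mathrm{Id}-\hat X)^*\Sigma_u^{-1}(\mathrm{Id}-\hat X)$. Running times count exact real operations, singular value decompositions and random draws.

### 3.1 Main Results

**Theorem 1: (exact recovery)** For $\kappa\ge1$ and $0<\varepsilon\le1$ there is a constant $C$ with the following properties. Let Assumption 1 hold, and let $x$ in (2) be any fixed $k$ block sparse filter.

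(a) If $n\ge(1+\varepsilon)kd+C(d+k\log(eM/k))$, then WBP with parameter $\varepsilon/9$ returns $x$ with probability at least $1-M^{-2}$. It uses at most $C(nMd)^{c}$ operations, where $c$ is absolute.

(b) If
$$n\ge(1+\varepsilon)kd+Ck\log(eM/k), \tag{3}$$
then $x$ can be recovered with the same probability in at most $(nMd)^C$ operations.

(c) If $n<kd$, no procedure has this guarantee for every $x$.

**Corollary 1: (topology identification)** Let (1) be a stable network of in-degree at most $k$, whose stationary output satisfies Assumption 1. Under (3), one trajectory of inputs and outputs determines all of $X_1,\dots,X_d$ in polynomial time, with probability at least $1-1/M$.

The corollary follows by applying Theorem 1(b) to each node. The next theorem is what permits the leading constant $1$. Define

$$\mathcal M(h)=\int\log\big(1+\|\hat h(\omega)\|^2\big).$$

**Theorem 2: (logarithmic invertibility)** Let $z$ be centered, stationary and Gaussian, with $\mathrm{Id}\preceq\Gamma\preceq\kappa\,\mathrm{Id}$. Let $\Phi_A$ have $n_0$ consecutive rows and $D$ taps, where $A$ is fixed, $0<\varepsilon\le1$, and $n_0\ge(1+\varepsilon)|A|D$. With probability at least $1-2e^{-n_0}$, every $D$-tap filter $h$ on $A$ with $\|\Phi_Ah\|^2\le n_0$ satisfies $\mathcal M(h)\le C_0(\kappa,\varepsilon)$. On this event $\Phi_A$ is injective.

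**Theorem 3: (convex relaxation)** There is an absolute $c>0$ such that the following holds. Let $\Gamma=\mathrm{Id}$, let $|T|=k$, and let $x[j]=d^{-1/2}(1,\dots,1)^T$ for $j\in T$. Suppose that $\max(k,\log d)\le M^{1/3}$ and $kd\le n\le c\,kd\sqrt{\log M}$. Then, with probability at least $3/4$, $x$ does not minimize $\sum_j\|x'[j]\|$ subject to $\Phi x'=y$.

The three theorems are proved in Appendices A, B and C. Appendix A uses Theorem 2.

## 4 Performance Analysis

### 4.1 Performance Analysis by Phase Transition

Use the coordinates $\delta=n/(Md)$ and $\rho=k/n$ of [2]. Recovery is impossible for $d\rho>1$, while (3) reads

$$d\rho\Big(1+\varepsilon+\frac Cd\log\frac{e}{\delta d\rho}\Big)\le1 .$$

Fix $\kappa$, $\delta$ and a value of $d\rho$ below $1$. For every sufficiently large fixed $d$, recovery then succeeds with probability tending to one as $M\to\infty$. Thus, under Assumption 1, the boundary of efficient recovery tends to the line $d\rho=1$ as the links become long.

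### 4.2 Performance Comparison With Convex Relaxation

Take the example of Theorem 3 with $M\to\infty$ and $d/\log M\to\infty$. For any fixed $\varepsilon>0$, Theorem 1 recovers it from $(1+\varepsilon)kd$ equations. Mixed $\ell_2/\ell_1$ minimization fails at every fixed multiple of $kd$. The regressors are white here, so this gap comes from the Toeplitz structure alone. Both comparisons are theoretical; no simulations are reported.

## 5 Conclusions

For long links and bounded spectral condition number, a sparse Gaussian network can be identified efficiently from essentially as few noiseless time steps as are needed when its topology is known.

The guarantee applies to each fixed network. Its constants are very large, so WBP is not proposed as a practical method. The proof also uses exact data, since whitening amplifies weak links and weak frequency bands. The effect of measurement noise and the best dependence on $\kappa$ remain open.

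## Appendix

We use two standard facts. First, if $\varphi\ge0$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, each tail of $\varphi-\mathbb E\varphi$ at $\lambda t$ has probability at most $e^{-t^2/2}$, and $|\mathbb E\varphi-(\mathbb E\varphi^2)^{1/2}|\le\lambda$. Second, Szegő's inequality states that $\det\mathcal T_p(f)\ge\exp(p\int\log f)$ for continuous $f>0$ [10].

Every finite family of variables $z_j(t)$ has covariance between $\mathrm{Id}$ and $\kappa\,\mathrm{Id}$. This remains true after conditioning on other such variables. A matrix $\Phi$ with $L$ taps contains each variable at most $L$ times. Hence $\Phi$ is a $\sqrt{\kappa L}$-Lipschitz function of a standard Gaussian vector, in Frobenius norm.

**Lemma 1:** (i) If $h$ has $D$ taps and $\omega_p=2\pi p/N$, then
$$\sum_{p=1}^N\log(1+\|\hat h(\omega_p)\|^2)\le N\mathcal M(h)+D\log4 .$$

(ii) Let $U$ have orthonormal columns $U_p=g_p*h$, with scalar filters $g_p$, each column having at most $L'$ taps. Then $\sum_p\|\hat U_p(\omega)\|^2\le L'$.

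*Proof:* (i) By the Fejér–Riesz theorem, $1+\|\hat h\|^2=e^{\mathcal M(h)}\prod_l|1-\alpha_le^{i\omega}|^2$, with fewer than $D$ factors and $|\alpha_l|<1$. Now use $\prod_p|1-\alpha e^{i\omega_p}|=|1-\alpha^N|\le2$.

(ii) The matrix with columns $\hat U_p(\omega)=\hat g_p(\omega)\hat h(\omega)$ has rank at most one. Its operator norm is at most $\sqrt{L'}$ by the Cauchy–Schwarz inequality. ∎

### A. Proof of Theorem 1

We analyze WBP with parameter $\varepsilon$ and rescale at the end. Put $\theta=\varepsilon/16$. The constants are chosen in this order: $c_1$ in Lemma 2, then $S$, then $b$, then a small $\gamma$, and finally $d_0,\ell,C_1$. Through Lemma 6, $C$ denotes constants that do not depend on $\gamma,d_0,\ell,C_1$.

Call $I$ *admissible* if $T\not\subseteq I$ and $|T\cup I|\le K$. For such $I$, let $C_o$ be the injective map $g\mapsto g*P_{I^c}x$ on $\mathbb R^m$, and put $U_o=C_o(C_o^TC_o)^{-1/2}$.

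Let $\mathcal E_0$ be the event that the conclusion of Theorem 2 holds on segment $0$ for all $|A|\le K$, and that

$$\|\Phi^{(0)}U_o\|_F^2\le4\kappa n_0m \tag{4}$$

for all admissible $I$. The norm in (4) has mean at most $\sqrt{\kappa n_0m}$, so (4) fails with probability at most $e^{-n_0m/(2D)}$. Since $m\ge\varepsilon D/2$, we have $P(\mathcal E_0^c)\le e^{C\mathcal H-\varepsilon n_0/4}$.

On $\mathcal E_0$, injectivity of $\Phi^{(0)}_{T\cup I}$ implies that $E$ has full column rank. The residual of Step 2 is $v=h*z$, where $h=g*x-\beta$. This filter is supported on $T\cup I$ and satisfies $\|\Phi^{(0)}h\|^2=n_0$. Hence $\mathcal M(h)\le C_0$.

Let $C_h$ be the map $g'\mapsto g'*h$ on $\mathbb R^D$, and let $U$ be an orthonormal basis of its range. The next lemma shows that the missing blocks carry a fixed fraction of the energy of $U$, however weak the corresponding links are.

**Lemma 2:** There is $c_1=c_1(\kappa,\varepsilon)\in(0,1)$ such that, for any data in $\mathcal E_0$ and any admissible $I$,

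$$\|P_{I^c}U\|_F^2\ge c_1D \tag{5}$$

with probability at least $1-3\theta$ over $\zeta$.

*Proof:* Let $\Pi^\perp$ project orthogonally to the range of $\Phi_I^{(0)}$, and put $Q=U_o^T\Phi^{(0)T}\Pi^\perp\Phi^{(0)}U_o/n_0$. Since $E=\Pi^\perp\Phi^{(0)}C_o$, the filter $\tilde h=\|\zeta\|P_{I^c}h$ is Gaussian with covariance $U_oQ^{-1}U_o^T$.

By (4), at least $m/2$ eigenvalues of $Q$ are at most $8\kappa$. The covariance therefore dominates $(8\kappa)^{-1}U'U'^T$, where $U'$ has at least $\varepsilon D/4$ orthonormal columns in the range of $C_o$.

Use the grid of $2D$ frequencies, and let $\nu(\omega)=\sum_p\|\hat U'_p(\omega)\|^2$. Its grid average is at least $\varepsilon D/4$, and $\nu\le D$ by Lemma 1(ii). Thus $\nu\ge\varepsilon D/8$ at no fewer than $\varepsilon D/4$ grid points.

At each such point the response of $\tilde h$ is a fixed unit vector times a complex Gaussian scalar. Its real or imaginary part has variance at least $\varepsilon D/(128\kappa)$. Its squared modulus is therefore below $\theta^2\varepsilon D/(128\kappa)$ with probability at most $\theta$. By Markov's inequality, with probability at least $1-3\theta$ this happens at no more than half of these points, and also $\|\zeta\|^2\le D/\theta$. In that case

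$$f_o:=\|P_{I^c}\hat h\|^2\ge c_2:=\theta^3\varepsilon/(128\kappa)$$

on a set $\mathcal G$ of at least $\varepsilon D/8$ grid points.

Put $f=\|\hat h\|^2$. By Lemma 1(i) and $\mathcal M(h)\le C_0$, there is $\Lambda=\Lambda(\kappa,\varepsilon)\ge1$ such that $f>\Lambda$ at no more than $\varepsilon D/32$ grid points.

Let $\phi_p=(2D)^{-1/2}(e^{il\omega_p})_{0\le l<D}$. Then $\sum_p\phi_p\phi_p^*=\mathrm{Id}$ and $\mathcal T_D(f)=\sum_pf(\omega_p)\phi_p\phi_p^*$, and likewise for $f_o$. Let $\Pi$ project onto the span of those $\phi_p$ with $f(\omega_p)>\Lambda$. We obtain

$$\mathcal T_D(f)^{-1}\succeq\Lambda^{-1}(\mathrm{Id}-\Pi),\qquad \mathcal T_D(f_o)\succeq c_2\sum_{p\in\mathcal G}\phi_p\phi_p^* .$$

The last sum has norm at most one and trace $|\mathcal G|/2$. Consequently

$$\|P_{I^c}U\|_F^2=\operatorname{tr}\big(\mathcal T_D(f)^{-1}\mathcal T_D(f_o)\big)\ge\frac{c_2}{\Lambda}\Big(\frac{\varepsilon D}{16}-\frac{\varepsilon D}{32}\Big).\qquad∎$$

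Put $c_*=c_1/(8\kappa)$, and choose $S\ge1$ so that $4\kappa(1-1/\kappa)^S\le(\theta c_*/40)^2$. Set $K_*=(2S+1)K$ and $q=\lfloor\gamma D\rfloor$, with $\gamma\le1/8$. Taking $d_0$ and $C_1$ large ensures that $q\ge\gamma D/2$ and $r\ge D/\gamma^2\ge L^2/q$.

We work with the unitarily invariant norm

$$\|F\|_{(q)}=\Big(q^{-1}\sum_{i\le q}\sigma_i(F)^2\Big)^{1/2},$$

where the singular values are in decreasing order. Separating the largest $q$ of them gives

$$F=F^\flat+F^\sharp,\quad\|F^\flat\|\le\|F\|_{(q)},\quad\operatorname{rank}F^\sharp\le q,\quad\|F^\sharp\|_F=\sqrt q\,\|F\|_{(q)}. \tag{6}$$

Zero rows of $F$ remain zero in both parts. If $F$ has $D$ columns, then $\|F\|_F\le\sqrt D\|F\|_{(q)}$.

**Lemma 3:** Build $\Phi_A$, with $r$ rows and $L$ taps, from any centered Gaussian array with covariance at most $\lambda\,\mathrm{Id}$. With probability at least $1-e^{-\gamma r/8}$,
$$\|\Phi_A\|_{(q)}\le C'\sqrt{\lambda(r+|A|L)},$$
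where $C'$ is absolute.

*Proof:* The norm is $\sqrt{\lambda L/q}$-Lipschitz, so it exceeds its mean by $\sqrt{\lambda r}$ with probability at most $e^{-rq/(2L)}\le e^{-\gamma r/8}$. To bound the mean, add an independent Gaussian array that makes the covariance $\lambda\,\mathrm{Id}$. By Jensen's inequality and scaling, it suffices to treat a standard array.

Split the rows into consecutive groups of size at most $L$, and separate even from odd groups. Within one parity there are $p\le\lceil r/L\rceil$ groups, depending on disjoint windows of $2L$ times. Each Toeplitz block of a group is a submatrix of the circulant matrix of its window.

Put $a=|A|$. The resulting array of circulants is unitarily equivalent to $\sqrt{2L}\bigoplus_{w=1}^{2L}Z_w$, with $Z_w$ of size $p\times a$. The real part of each $Z_w$ has i.i.d. centered Gaussian entries of variance at most one, and so does the imaginary part.

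For either part $Z$, we have $P(\|Z\|>\sqrt p+\sqrt a+t)\le e^{-t^2/2}$. With $\mu=2(\sqrt p+\sqrt a)$, this gives
$$\mathbb E\sum_i(\sigma_i(Z)-\mu)_+^2\le2ae^{-a/2}\le2 .$$
The direct sum of the real parts, or of the imaginary parts, thus has expected $(q)$-norm at most $\mu+\sqrt{4L/q}$. Multiply by $\sqrt{2L}$, add the four contributions, and use $L^2/q\le r$. ∎

Next we show that the segments are nearly independent. Let $\mathcal S$ be the covariance operator of the whole process. Its inverse has bandwidth $d$, and $\mathcal S=\sum_{i\ge0}(\mathrm{Id}-\mathcal S^{-1})^i$. Hence the cross-covariance of two time sets at distance at least $\ell d$ has norm at most $\kappa(1-1/\kappa)^\ell$.

Consider the variables entering $\Phi^{(a)}$, for $a\ge1$. Their conditional mean given the earlier segments has covariance at most $\kappa^2(1-1/\kappa)^{2\ell}\mathrm{Id}$. Replace this mean by an independent copy. The resulting matrix $\Phi^{(a)}_\circ$ has the law of $\Phi^{(a)}$ and is independent of the earlier segments. Choose $\ell$ so that the difference of the two arrays has covariance at most $\gamma^2\mathrm{Id}$.

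Since $r\ge\varepsilon kd/B$, Lemma 3 provides $b$, independent of $\gamma$, for which the event

$$\mathcal E_1:\quad\|\Phi_A^{(a)}\|_{(q)}\le b\sqrt r,\quad\|(\Phi^{(a)}-\Phi_\circ^{(a)})_A\|_{(q)}\le b\gamma\sqrt r\quad(1\le a\le B,\ |A|\le K_*)$$

fails with probability at most $e^{C\mathcal H-\gamma r/8}$.

Now fix an admissible $I$ and a value of $\zeta$. Say that a statement holds *reliably* if the probability that it fails while $\mathcal E_0\cap\mathcal E_1$ holds is at most $Ce^{-\gamma^2r/2}$. Let $\Sigma$ be the covariance of a row with $L$ taps, so that $\mathrm{Id}\preceq\Sigma\preceq\kappa\,\mathrm{Id}$. Note that $Y^{(a)}=\Phi^{(a)}H$, where $H=C_hR$.

**Lemma 4:** (i) Let $F,V$ have $D$ columns and operator norm at most $C$. Suppose that they are jointly supported on at most $K_*$ blocks, and are determined by the segments before $a\ge1$. Reliably,
$$\big|r^{-1}\langle\Phi^{(a)}F,\Phi^{(a)}V\rangle-\langle F,\Sigma V\rangle\big|\le C\gamma D .$$

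(ii) There is a matrix $H_0$, determined by segments $0$ and $1$ and supported on $T\cup I$, with $\|H_0\|\le2$. Reliably, $\operatorname{rank}(H-H_0)\le q$, and (5) implies $\|P_{I^c}H_0\|_F^2\ge c_*D$.

*Proof:* We omit the segment index.

(i) Given the earlier segments, $\|\Phi_\circ F\|_F$ is $C\sqrt D$-Lipschitz and has second moment $r\langle F,\Sigma F\rangle$. It is therefore reliably within $C\gamma\sqrt{rD}$ of the square root of that moment. On $\mathcal E_1$, we also have $\|(\Phi-\Phi_\circ)F\|_F\le C\gamma\sqrt{rD}$. This proves the case $V=F$, and polarization gives the rest.

(ii) Given segment $0$, the values of $v$ used on segment $1$ have a nondegenerate Gaussian law, because $h\ne0$. Thus $Z^{(1)}$ has full column rank almost surely. With $Q_U=U^T\Phi^T\Phi U/r$, we can write $H=UR'$, where $R'R'^T=Q_U^{-1}$.

The rows of $\Phi_\circ U$ form a stationary Gaussian process. By Lemma 1(ii), its spectral density $\Psi$ satisfies $\operatorname{tr}\Psi\le\kappa L$, and also $\int\operatorname{tr}\Psi\le\kappa D$. Wick's formula and Parseval's identity give

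$$\mathbb E\big\|U^T(\Phi_\circ^T\Phi_\circ/r-\Sigma)U\big\|_F^2\le\frac1r\int\big((\operatorname{tr}\Psi)^2+\|\Psi\|_F^2\big)\le\frac{2\kappa^2LD}{r}\le C\gamma^2D. \tag{7}$$

Define $\Delta(Z)^2=\sum_{i\le D}\operatorname{dist}(\sigma_i(Z),[1,\sqrt\kappa])^2$. By the Hoffman–Wielandt inequality, $\Delta$ is $1$-Lipschitz in Frobenius norm. The same inequality shows that $\Delta(\Phi_\circ U/\sqrt r)$ is at most the Frobenius norm in (7), because $\operatorname{dist}(\sigma,[1,\sqrt\kappa])\le\operatorname{dist}(\sigma^2,[1,\kappa])$.

Concentration and $\mathcal E_1$ now give $\Delta(\Phi U/\sqrt r)\le C\gamma\sqrt D$ reliably. For small $\gamma$, at most $C\gamma^2D\le q$ eigenvalues of $Q_U$ then lie outside $[1/4,4\kappa]$.

Let $\Pi$ be the spectral projection of $Q_U$ for this interval, and set $H_0=U\Pi R'$. The norm and rank bounds follow. Under (5),
$$\|P_{I^c}H_0\|_F^2\ge\frac{\|P_{I^c}U\Pi\|_F^2}{4\kappa}\ge\frac{c_1D-q}{4\kappa}\ge c_*D,$$
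provided that $\gamma\le c_1/2$. ∎

Using the sets $J_s$ chosen by the algorithm, define the population iteration

$$\bar W_0=0,\qquad\bar G_s=\Sigma(H_0-\bar W_{s-1}),\qquad\bar W_s=\bar W_{s-1}+\kappa^{-1}P_{J_s}\bar G_s .$$

For $s\le S$, these matrices have operator norm at most $C$.

**Lemma 5:** For each $s\le S$ and each fixed $A$ with $|A|\le SK$, reliably
$$\big|\langle P_AG_s,G_s'\rangle-\|P_A\bar G_s\|_F^2\big|\le C\sqrt\gamma D .$$
The same holds for $W_S,W_S',\bar W_S$.

*Proof:* Call a matrix $F$ with $D$ columns *tame* if $\|F\|_{(q)}\le C$ and it is supported on at most $SK$ blocks. On $\mathcal E_1$, clipping gives $\|P_AG_s\|_{(q)}\le b\lambda_s$. By induction, $2+\|W_s\|_{(q)}\le2(1+b^2)^s$. Hence $P_AG_s$ and $W_s$ are tame.

Consider one step of one replica, with matrix $\Phi$ and clipped residual $\tilde Z$. Put $V=H_0-W_{s-1}^\flat$ and $A_0=T\cup I\cup J_{s-1}$, and apply (6) to $\Phi P_{A_0}$. Before clipping, the residual is

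$$(\Phi P_{A_0})^\flat V+\Big[(\Phi P_{A_0})^\sharp V+\Phi(H-H_0-W_{s-1}^\sharp)\Big].$$

The first term has norm at most $\lambda_s\sqrt r$. The bracket has rank at most $3q$, reliably, by Lemma 4(ii). Clipping therefore changes at most $3q$ singular values. So $\tilde Z$ differs from the first term by a matrix of rank at most $6q$ and norm at most $2\lambda_s\sqrt r$. Together with (6), this yields

$$\|\tilde Z-\Phi V\|_F\le C\sqrt{qr}. \tag{8}$$

Let $F$ be tame and determined before this step. In $\langle F,G_s\rangle$, make four successive replacements:

- Replace $F$ by $F^\flat$. The error is at most $C\sqrt{qD}$, by (6) and the bound on $G_s$.
- In $r^{-1}\langle\Phi F^\flat,\tilde Z\rangle$, replace $\tilde Z$ by $\Phi V$. The error is at most $C\sqrt{qD}$, by (8) and $\|\Phi F^\flat\|_F\le C\sqrt{rD}$.
- Replace the result by $\langle F^\flat,\Sigma V\rangle$, using Lemma 4(i).
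- Restore $F^\sharp$ and $W_{s-1}^\sharp$. The error is at most $C\sqrt{qD}$.

For $N_s=G_s-\Sigma(H_0-W_{s-1})$, we conclude that reliably

$$|\langle F,N_s\rangle|\le C\sqrt\gamma D. \tag{9}$$

Within a replica,
$$W_s-\bar W_s=(\mathrm{Id}-\kappa^{-1}P_{J_s}\Sigma)(W_{s-1}-\bar W_{s-1})+\kappa^{-1}P_{J_s}N_s,$$
$$G_s-\bar G_s=N_s-\Sigma(W_{s-1}-\bar W_{s-1}).$$

All sets $J_i$ that a replica uses are chosen before it starts. If a tame $F$ is also determined by then, these recursions expand $\langle F,G_s-\bar G_s\rangle$ and $\langle F,W_S-\bar W_S\rangle$ into at most $S$ terms of the form (9). Both are therefore reliably at most $C\sqrt\gamma D$ in absolute value.

Finally,
$$\langle P_AG_s,G_s'\rangle-\|P_A\bar G_s\|_F^2=\langle P_AG_s,G_s'-\bar G_s\rangle+\langle P_A\bar G_s,G_s-\bar G_s\rangle .$$
In each term on the right, the first argument is tame and is determined before the relevant replica starts. The argument for $W_S$ is identical. ∎

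The next lemma adapts the usual convergence argument for greedy descent [11].

**Lemma 6:** Let $\gamma$ be small enough. Suppose that (5) holds, together with the conclusions of Lemma 4(ii) and of Lemma 5 for all $A$ and $s$. Then Step 5 draws a block outside $T$ with probability at most $\theta$.

*Proof:* Put $\Xi_s=H_0-\bar W_s$ and $f_s=\langle \Xi_s,\Sigma \Xi_s\rangle$, so that $f_s\ge\|\Xi_s\|_F^2$. Since $\Xi_{s-1}$ is supported on $A_0=T\cup I\cup J_{s-1}$, the Cauchy–Schwarz inequality gives $\|P_{A_0}\bar G_s\|_F^2\ge f_{s-1}$.

Compare $J_s\setminus J_{s-1}$ with a set of the same size outside $J_{s-1}$ that contains $(T\cup I)\setminus J_{s-1}$. The selection rule and Lemma 5 give $\|P_{J_s}\bar G_s\|_F^2\ge f_{s-1}-C\sqrt\gamma D$. Hence

$$f_s\le f_{s-1}-\kappa^{-1}\|P_{J_s}\bar G_s\|_F^2\le(1-1/\kappa)f_{s-1}+C\sqrt\gamma D .$$

Since $f_0\le4\kappa D$, the choice of $S$ gives $\|\Xi_S\|_F\le(\theta c_*/20)\sqrt D$ for small $\gamma$.

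Apply Lemma 5 to the two subsets of $J_S$ on which $e_j-\|\bar W_S[j]\|_F^2$ is positive and negative. For small $\gamma$,

$$\sum_j\big|e_j-\|H_0[j]\|_F^2\big|\le C\sqrt\gamma D+\|\Xi_S\|_F\big(2\|H_0\|_F+\|\Xi_S\|_F\big)\le\frac{\theta c_*D}{2}.$$

The blocks outside $T\cup I$ thus have total sampling weight at most $\theta c_*D/2$. The blocks outside $I$ have total weight at least $c_*D/2$. ∎

*Proof of part (a).* Draw the vectors $\zeta$ for all stages in advance. There are at most $e^{C\mathcal H}$ combinations of a stage number, an admissible $I$, an index $s$ and a set $A$. For large $C_1$, a union bound shows that $\mathcal E_0$, $\mathcal E_1$, and the conclusions of Lemmas 4(ii) and 5 for all these combinations hold together with probability at least $1-M^{-3}$. Call this event $\mathcal E$. It covers the sets $I$ chosen adaptively by WBP.

For data in $\mathcal E_0$, call a stage with admissible $I$ *unlucky* in either of two cases:

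- inequality (5) fails;
- Step 5 assigns probability at most $\theta$ to false blocks, yet draws one.

Given the data and all earlier random choices, a stage is unlucky with probability at most $4\theta$. By Lemma 6, on $\mathcal E$ every false selection from an admissible $I$ is unlucky.

A run that makes $K$ selections without covering $T$ makes at least $K-k+1>\varepsilon k$ false selections. The first $K-k+1$ of them are made from admissible sets. Given the data and the earlier runs, Markov's inequality bounds the probability of that many unlucky stages by $4\theta K/(\varepsilon k)\le1/2$. Thus the probability that $\mathcal E$ holds and all runs fail is at most $M^{-3}$.

Almost surely, Step 1 never stops with $T\not\subseteq I$. Indeed, given $\Phi_I^{(0)}$, the vector $y$ then has covariance at least $\mathcal T_{n_0}(\|P_{I^c}\hat x\|^2)\succ0$, while the range of $\Phi_I^{(0)}$ is a proper subspace. When $T\subseteq I$, the injectivity in $\mathcal E_0$ makes the output equal to $x$. The total failure probability is at most $2M^{-3}\le M^{-2}$.

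Including gaps and padding, the record has length at most

$$\big((1+\varepsilon)^3+2\varepsilon\big)kd+C(d+\mathcal H)\le(1+9\varepsilon)kd+C(d+\mathcal H),$$

where $C$ now depends on all the chosen constants. There are $O(k\log M)$ stages, each with a bounded number of matrix operations. Replacing $\varepsilon$ by $\varepsilon/9$ proves (a).

*Proof of part (b).* Let $C$ be the constant of (a) for $\varepsilon/2$. If $k\ge2C/\varepsilon$, then $Cd\le\varepsilon kd/2$, and (a) applies. Otherwise, test whether $y$ lies in the range of $\Phi_I$ for each of the at most $M^{2C/\varepsilon}$ sets of size $k$. As above, almost surely only supersets of $T$ pass. By Theorem 2, all these matrices are injective except with probability $2e^{\mathcal H-n}$, which is at most $M^{-2}$ after enlarging the constant in (3).

*Proof of part (c).* Take $z$ white, fix $T$ with $|T|=k$, and draw the coefficients uniformly from a ball in $\mathbb R^{kd}$. If $n<kd$, their conditional law given the data has no atoms, so any estimate is exact with probability zero.

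The bound also applies within the networks of Corollary 1 when $\kappa>1$ and $k<M$. Let $k$ source nodes feed a single sink, take $\Sigma_u=\sqrt\kappa\,\mathrm{Id}$, and make the ball small. The initial outputs of the sink have a positive conditional density, so they create no atoms. ∎

### B. Proof of Theorem 2

Put $a=|A|\ge1$ and $p=aD$. Let $V_p$ be the volume of the unit ball of $\mathbb R^p$.

For fixed $h$, the covariance of $\Phi_Ah$ dominates $\mathcal T_{n_0}(\|\hat h\|^2)$. Szegő's inequality gives

$$\mathbb E\,e^{-\|\Phi_Ah\|^2/2}\le\det\mathcal T_{n_0}(1+\|\hat h\|^2)^{-1/2}\le e^{-n_0\mathcal M(h)/2}. \tag{10}$$

Expand the taps of $h$ in the real orthonormal Fourier basis of $\mathbb R^D$, and multiply the coefficients by $\sqrt D$. This gives $v_1,\dots,v_D\in\mathbb R^a$ with $dh=D^{-p/2}dv$. They can be indexed so that $\|v_l\|^2\le2\|\hat h(2\pi l/D)\|^2$. Lemma 1(i) yields

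$$e^{-D\mathcal M(h)}\le8^D\prod_l(1+\|v_l\|^2)^{-1}.$$

For $s=(1+\varepsilon/2)a$, polar coordinates give $\int_{\mathbb R^a}(1+\|v\|^2)^{-s/2}dv\le(1+2/\varepsilon)V_a$. Since $V_a\le(2\pi e/a)^{a/2}$ and $V_p\ge(4/p)^{p/2}$,

$$\frac1{V_p}\int_{\mathbb R^p}e^{-sD\mathcal M(h)/2}\,dh\le(C'/\varepsilon)^p \tag{11}$$

for an absolute $C'\ge1$.

We now average over perturbations instead of using a net, in the spirit of [12]. Define

$$\mathcal Z=\frac1{V_p}\int_{\mathbb R^p}\exp\Big(-\frac12\|\Phi_Ah\|^2+\frac{\varepsilon n_0}{8}\mathcal M(h)\Big)dh .$$

Because $(1-\varepsilon/4)n_0\ge sD$ and $\mathcal M\ge0$, (10) and (11) give $\mathbb E\mathcal Z\le(C'/\varepsilon)^{n_0}$. Also, $\|\Phi_A\|_F^2$ is stochastically dominated by $\kappa D\chi^2_{2an_0}$. Markov's inequality and the chi-square tail bound show that, with probability at least $1-2e^{-n_0}$,

$$\mathcal Z\le(eC'/\varepsilon)^{n_0},\qquad\|\Phi_A\|_F^2\le7\kappa pn_0. \tag{12}$$

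Assume (12), and let $\|\Phi_Ah\|^2\le n_0$. For $w$ uniform in the unit ball,
$$\mathbb E_w\|\Phi_A(h+w)\|^2\le n_0+\|\Phi_A\|_F^2/p\le(1+7\kappa)n_0 .$$
Moreover $1+\|\hat h\|^2\le2(1+\|\hat h+\hat w\|^2)(1+\|\hat w\|^2)$ and $\mathcal M(w)\le\log2$. Hence $\mathcal M(h+w)\ge\mathcal M(h)-\log4$.

Restrict the integral defining $\mathcal Z$ to the unit ball around $h$, and apply Jensen's inequality:

$$\log(eC'/\varepsilon)\ge\frac{\log\mathcal Z}{n_0}\ge-\frac{1+7\kappa}{2}+\frac\varepsilon8\big(\mathcal M(h)-\log4\big).$$

This bounds $\mathcal M(h)$. For $h\ne0$ we have $\mathcal M(th)\to\infty$ as $t\to\infty$, so the kernel of $\Phi_A$ is trivial. ∎

### C. Proof of Theorem 3

All constants here are absolute. For small $c$, the hypotheses force $M$ to be large. If $x$ is a minimizer, convex optimality provides $\lambda\in\mathbb R^n$ with

$$\|\Phi[j]^T\lambda\|\le1\ \text{ for all }j,\qquad\langle\lambda,y\rangle=k. \tag{13}$$

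We first bound $\|\lambda\|$. The matrices $O_j=\Phi[j]\Phi[j]^T$ are independent, with mean $d\,\mathrm{Id}$. The three Wick pairings contribute at most $d^2$, $d^2$ and $nd$ to a row sum of $\mathbb EO_j^2$, so $\|\mathbb EO_j^2\|\le3nd$. Hence $\|\mathbb Ee^{-tO_j}\|\le e^{-td+3t^2nd/2}$ for $t>0$.

The matrix Laplace bound [13] states that
$$P\Big(\lambda_{\min}\big(\textstyle\sum_jO_j\big)\le s\Big)\le ne^{ts}\prod_j\|\mathbb Ee^{-tO_j}\| .$$
With $t=1/(6n)$, it gives $\Phi\Phi^T\succeq(Md/2)\mathrm{Id}$ except with probability $ne^{-Md/(24n)}$. This probability tends to zero with $M$ under the hypotheses. On the remaining event, (13) implies $\|\lambda\|^2\le2/d$.

Let $\chi=d^{-1/2}(1,\dots,1)^T$. The vectors $a_j=\Phi[j]\chi$ are i.i.d. $N(0,\Theta)$, with $\Theta\succ0$ and $\operatorname{tr}\Theta=n$, and $y=\sum_{j\in T}a_j$. They satisfy $\mathbb E(a_j(t)-a_j(s))^2\le2|t-s|/d$.

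Put $\Lambda=\sqrt{\log M}$, and approximate $a_j$ by vectors that are constant on intervals of length $\lceil d/\Lambda\rceil$. A leading eigenspace of $\Theta$ of the same dimension approximates at least as well. Its projection $\Pi$ therefore satisfies

$$\operatorname{rank}\Pi\le2n\Lambda/d,\qquad\operatorname{tr}\Theta(\mathrm{Id}-\Pi)\le2n/\Lambda .$$

With $w=\Theta^{-1/2}\Pi y$, it follows that

$$\mathbb E\|w\|^2\le2kn\Lambda/d,\qquad\mathbb E\|y-\Pi y\|^2\le2kn/\Lambda. \tag{14}$$

Form $N_0=\lfloor\sqrt M/2\rfloor$ disjoint groups of $N_0$ blocks outside $T$. Given $y$, the variables $\psi_j=\langle\Theta^{-1/2}a_j,w\rangle/\|w\|$ for these blocks are independent standard normals. In each group, select the block with the largest $\psi_j$. The average of the selected $a_j$ is

$$\bar a=\bar\psi\,\Pi y/\|w\|+a^\perp .$$

Here $\bar\psi\ge\Lambda/2$ with probability tending to one. The selection does not affect the Gaussian components orthogonal to $w$, so $\mathbb E\|a^\perp\|^2\le n/N_0$. This is at most $d$ for large $M$.

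By (13), $\langle\lambda,\bar a\rangle\le1$. Apply Markov's inequality to $\|a^\perp\|^2$ and to (14). With probability at least $3/4$, optimality of $x$ then implies

$$k=\langle\lambda,y\rangle\le\frac{(1+\|\lambda\|\|a^\perp\|)\|w\|}{\bar\psi}+\|\lambda\|\|y-\Pi y\|\le C\sqrt{\frac{kn}{d\Lambda}} .$$

This forces $n\ge kd\Lambda/C^2$, a contradiction when $c<C^{-2}$. ∎

## References

1. B. M. Sanandaji, T. L. Vincent, and M. B. Wakin, "Exact topology identification of large-scale interconnected dynamical systems from compressive observations," in *Proc. American Control Conf.*, 2011, pp. 649–656.
2. B. Huang and T. Zhou, "Efficient recovery of block sparse signals by an improved algorithm of Block-StOMP," *Acta Automatica Sinica*, vol. 43, no. 9, pp. 1607–1618, 2017.
3. D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.
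4. S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *Ann. Statist.*, vol. 43, 2015.
5. F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Commun. Pure Appl. Math.*, vol. 67, 2014.
6. A. Bolstad, B. D. Van Veen, and R. Nowak, "Causal network inference via group sparse regularization," *IEEE Trans. Signal Processing*, vol. 59, 2011.
7. T.-J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 33, 1985.
8. M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.
9. W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Proc. NeurIPS*, 2018; arXiv:1805.01626.
10. U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.
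11. S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, vol. 20, 2010.
12. R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.
13. J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
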